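# SINGULAR EXPANSIONS IN OPTIMAL INVESTMENT UNDER PERTURBATIONS OF A CONTINUOUS SEMIMARTINGALE MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We expand the optimal investment problem along a line $R+\varepsilon\widetilde R$ of continuous semimartingale models, without assuming that the volatility of $R$ is nondegenerate or controls that of $\widetilde R$. Relative risk aversion is bounded away from zero and infinity, and the market prices of risk are dominated by one process with bounded mean-variance tradeoff. The value converges to that of a limit market, which can be larger than $R$. The expansions of the value and of the optimizer around this limit contain a new explicit term, which can dominate the quadratic theory. For small additive noise and a square volatility matrix that loses one rank, we show under continuity, moment and local time conditions that this term is a multiple of $|\varepsilon|$, and that the optimal wealth has mixed normal fluctuations on the scale $|\varepsilon|^{1/2}$. Consider next a smooth, elliptic, complete diffusion model with $d$ stocks and $n$ Brownian motions, whose volatility loses rank transversally, on a compact set and in a priced direction. There, unpriced noise costs an amount of order $|\varepsilon|$, $\varepsilon^2\log(1/|\varepsilon|)$ or $\varepsilon^2$, according as $d=n$, $d=n+1$ or $d\ge n+2$. With unbounded jumps, the value need not converge at all.

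*2020 Mathematics Subject Classification.* 91G10, 93E20, 60H30, 60J55.

*Key words and phrases.* Singular perturbation, utility maximization, duality, market completeness, local time.

## 1. Introduction

We investigate how an optimal investor reacts when the returns $R$ of the stocks are replaced by
$$R^\varepsilon=R+\varepsilon\widetilde R .$$
Mostovyi and Sîrbu [MS24] ask how the value changes, whether the optimal wealth is differentiable in $\varepsilon$, and how the strategy should be corrected. They obtain a quadratic expansion when the instantaneous covariance of $R$ is invertible and dominates that of $\widetilde R$ (their Assumptions 4.1, 4.5 and 4.7).

For additive noise, these conditions fail once a continuous volatility matrix loses rank, even at a null set of times. This situation arises naturally. A market completed by options, or in equilibrium, is shown to be complete by proving that a determinant vanishes only on a null set [DO08], [AR08]. If the determinant changes sign, no small change of the coefficients removes its zeros. Near them the investor holds large offsetting positions, which amplify any noise in the returns.

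We answer the three questions without a nondegeneracy condition. Throughout, prices are continuous, the filtration is arbitrary, relative risk aversion is bounded above and below, and the market prices of risk obey a uniform bound (Assumption 2.1). We obtain

(a) an expansion comparing a given market with any nearby market of any dimension, with a uniform remainder (Theorem 4.1);

(b) expansions of the value and the optimizer along every such line, around a *limit market*, with a new explicit *singular term* (Theorem 4.2);

(c) for additive noise, under the conditions of Assumption 6.1, a local time formula for the kink of the value at $\varepsilon=0$, a mixed normal limit for the optimal wealth, and a ridge regression formula for the optimal strategy (Theorem 6.2);

(d) for complete diffusion models with a transversal loss of rank, under the conditions of Theorem 6.3, the three orders $|\varepsilon|$, $\varepsilon^2\log(1/|\varepsilon|)$ and $\varepsilon^2$ for the cost of noise.

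Thus neither the value nor the optimal wealth need be differentiable in $\varepsilon$, even in smooth models. In the setting of (d), a complete market with no spare asset is the most fragile, and it takes two redundant assets to restore the quadratic order.

Earlier expansions in the model concern the regular regime. See [LMŽ18] and [MS19] for the drift, [Mos20] for the numéraire, [VS18] for first-order results, and [MS24]. The high-order expansions of [MZ26] are for stochastically dominant markets. Stability under changes of volatility is studied in [Wes16], where a counterexample shows the role of nondegeneracy. In finite economies, discontinuity at a drop of rank goes back to [Har75], and the use of subspaces in place of payoff matrices to [DS85]. Large sensitivity near completeness was observed in static random economies in [Mar09]. We know of no earlier form of the singular term or of (c) and (d).

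Our method builds on the change of measure and the primal-dual scheme of [KS06a], [KS06b] and [MS24]. Uniformity comes from the contraction argument of Meyers [Mey63]. The singular term is weighted by an opportunity process in the sense of [ČK07], which plays the role of the second-order adjoint for spike variations in [Pen90].

Our results do not contain those of [MS24], which allow jumps in prices and an unbounded mean-variance tradeoff. Section 7.3 shows that (b) fails for general jumps.

Section 2 describes the model, and Section 3 the change of numéraire. The general theorems are stated in Section 4 and proved in Section 5. Section 6 treats the loss of rank, Section 7 gives examples, and the Appendix contains a truncation lemma.

## 2. The model

We work on $(\Omega,\mathcal F,(\mathcal F_t)_{t\in[0,T]},\mathbb P)$ with the usual conditions, $\mathcal F_0$ trivial and $\mathcal F=\mathcal F_T$. We write $L^*=\sup_t|L_t|$, $\varphi\cdot L$ for a stochastic integral, and $\mathrm{Var}$ for total variation on $[0,T]$.

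The interest rate is zero. Fix a constant $C_0$. A *market* is a continuous semimartingale of any finite dimension with canonical decomposition
$$R=M+\int_0^\cdot d\langle M\rangle\lambda,\qquad \int_0^T\lambda^\top d\langle M\rangle\lambda\le C_0 .$$

### 2.1. Parametrization of perturbations

For any continuous $d$-dimensional semimartingales $R,\widetilde R$ starting at zero, we can write
$$R^\varepsilon=\sigma^\varepsilon\cdot W+\int_0^\cdot\mu^\varepsilon d\kappa .$$
Here $\sigma^\varepsilon,\mu^\varepsilon$ are predictable and affine in $\varepsilon$, and $\kappa$ is a bounded continuous increasing process. The process $W$ is a continuous local martingale, and $d\langle W\rangle/d\kappa$ is an orthogonal projection whose range contains the rows of $\sigma^\varepsilon$. Indeed, if the martingale part $\bar M$ of $(R,\widetilde R)$ has $d\langle\bar M\rangle=c\,d\kappa$, take $W=(c^{1/2})^+\cdot\bar M$, where $^+$ is the pseudoinverse.

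Put $\Pi^\varepsilon=(\sigma^\varepsilon)^+\sigma^\varepsilon$ and $\theta^\varepsilon=(\sigma^\varepsilon)^+\mu^\varepsilon$. "Almost everywhere" refers to $\mathbb P\otimes\kappa$.

**Assumption 2.1.** There is a predictable $\bar\theta$ with $\int_0^T\bar\theta^2d\kappa\le C_0$ such that, for all small $\varepsilon\ne0$, we have $\mu^\varepsilon=\sigma^\varepsilon\theta^\varepsilon$ and $|\theta^\varepsilon|\le\bar\theta$ a.e.

**Lemma 2.2.** *Under Assumption 2.1, a.e., $\Pi^\varepsilon$ and $\theta^\varepsilon$ agree for small $\varepsilon\neq0$ with functions analytic at $0$. Let $\Pi^\star,\theta^\star$ be their limits. Then*
$$R^\star=\Pi^\star\cdot W+\int_0^\cdot\theta^\star d\kappa$$
*is a market, and $R=\sigma^0\cdot R^\star$. If $\sigma^0$ has rank $d$ a.e., then $R$ and $R^\star$ generate the same stochastic integrals.*

*Proof.* Fix $(\omega,t)$. A full-rank factorization of $\sigma^\varepsilon$ over the field of rational functions shows that $(\sigma^\varepsilon)^+$ is rational in $\varepsilon$ off a finite set. Hence so are $\Pi^\varepsilon$ and $\theta^\varepsilon$. Off one null set they are bounded along $\varepsilon=1/i\to0$, so they have no pole at $0$.

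The limit $\Pi^\star$ is an orthogonal projection. Passing to the limit in the corresponding identities gives $\Pi^\star\theta^\star=\theta^\star$, $\sigma^0\Pi^\star=\sigma^0$ and $\sigma^0\theta^\star=\mu^0$. If $\sigma^0$ has rank $d$, then $\Pi^\star=\Pi^0$ and $\theta^\star=\theta^0$. ∎

We call $R^\star$ the *limit market*.

### 2.2. Primal problem

**Assumption 2.3.** $U\in C^2(0,\infty)$, $U'>0$, and $c_1\le A(z):=-zU''(z)/U'(z)\le c_2$ for positive constants $c_1,c_2$.

This assumption is in force throughout. We may take $c_1<1<c_2$. We fix $p\in(2,3]$ with
$$(p-1)(c_2-c_1)<c_1+c_2.\tag{1}$$
A wealth process is a nonnegative process of the form $x+\varphi\cdot R$. The value $u(x;R)$ is the supremum of $\mathbb E[U(X_T)]$ over wealth processes starting at $x$.

### 2.3. Dual problem

Let $I=(U')^{-1}$ and $V(w)=\sup_z(U(z)-zw)$. Assumption 2.3 gives
$$w^{-c_2}\le \frac{U'(zw)}{U'(z)}\le w^{-c_1}\quad(w\ge1),\qquad V(zw)\le V(z)+zI(z)w^{-1/c_1}\quad(w>0).\tag{2}$$
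The process $H=\mathcal E(-\lambda\cdot M)$ is the density of a local martingale measure. For each real $r$, the quantity $\mathbb E[(H_T/H_\tau)^r|\mathcal F_\tau]$ is bounded uniformly over markets and stopping times $\tau$.

The dual value is therefore finite, and [KS03] gives the following. For $x>0$ and $y=u_x(x;R)$, there are an optimal wealth process $X>0$ and a supermartingale $Y>0$ with $Y_0=y$ and $Y_T=U'(X_T)$. The product of $Y$ with any wealth process is a supermartingale, and $Z=XY/(xy)$ is a martingale.

## 3. Change of measure and numéraire

Fix $x>0$ and a *reference market*, with optimizers $X,Y$. Objects attached to a second market $R'$ carry a prime. Put
$$d\widehat{\mathbb P}=Z_T\,d\mathbb P,\qquad A_T=A(X_T),\qquad \zeta=Z_-^{-1}\cdot Z^c,$$
where $Z^c$ is the continuous $\mathbb P$-martingale part of $Z$. From now on, martingales and the norms $\|\cdot\|_r$ refer to $\widehat{\mathbb P}$ unless stated otherwise.

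By Girsanov's theorem, $R'=\widehat M'+\langle\widehat M',\Lambda'\rangle$. Here $\widehat M'$ is a continuous local martingale, and $\Lambda'$ is a stochastic integral of it with $\langle\Lambda'\rangle_T\le2C_0+2\langle\zeta\rangle_T$. This bound has all moments by Lemma 5.1 below.

Let $P'$ be the Kunita–Watanabe projection onto the integrals of $\widehat M'$, and let $Q'=1-P'$. Let $\mathcal M'$ consist of those integrals that lie in $\mathcal H^2_0$, and let $\mathcal N'$ be its orthogonal complement in $\mathcal H_0^2$.

Put $G'=\exp(\Lambda'+\frac12\langle\Lambda'\rangle)$. By Itô's formula, the wealth processes of $R'$ are exactly the nonnegative processes $G'(\text{const}+\varphi\cdot\widehat M')$. In the reference market, $X/(xG)$ and its reciprocal are both supermartingales starting at $1$. Hence $X=xG$.

We compare the two markets through
$$e=Q'\Lambda,\qquad f=\Lambda'-P'\Lambda,\qquad g=\langle\Lambda,f\rangle+\tfrac12\langle f\rangle-\tfrac12\langle e\rangle.\tag{3}$$
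Thus $e\in\mathcal N'$ is the part of the optimal exposure that can no longer be traded, and $f\in\mathcal M'$ is the new risk premium. We have
$$\rho:=\log(G'/G)=f-e+g .$$

For data $D=(h,e,f,g)$, with $h\in\mathbb R$, arbitrary $e,f\in\mathcal H_0^2$ and $g_T\in L^2$, set
$$q'(D)=\max_{k\in\mathcal M'}\widehat{\mathbb E}\Big[k_Tf_T+g_T\xi_T+\tfrac12g_T^2-\tfrac12A_T(\xi_T+g_T)^2\Big],\qquad \xi=h+k-e.\tag{4}$$
The maximizer $k'(D)$ is linear in $D$. It is characterized by
$$f_T+g_T-A_T(\xi_T+g_T)\perp\mathcal M'.\tag{5}$$
We write $\|D\|_r=|h|+\|e_T\|_r+\|f_T\|_r+\|g_T\|_r$.

Finally, let $J$ minimize $\widehat{\mathbb E}[A_TJ_T^2]$ over $1+\mathcal M$, and put $K_t=\widehat{\mathbb E}[A_TJ_T|\mathcal F_t]$.

**Lemma 3.1.** *We have $J>0$ and $a:=K/J\in[c_1,c_2]$. Put $j=J^{-1}\cdot J$ and $\Psi=K_-^{-1}\cdot K^c-j$. Then $P\Psi=-j$, and $\langle\Psi\rangle_T$ has all moments.*

By [KS06a], $X_TJ_T/x$ is the derivative of the optimal terminal wealth in $x$, and $a_0$ is the relative risk aversion of $u$. The process $a$ is the conditional version of $a_0$. The singular terms of our expansions are
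$$\mathcal L(e,f)=\frac12\widehat{\mathbb E}\int_0^T\Big(\frac{d\langle f\rangle}{a}-a\,d\langle e\rangle\Big),\qquad \Xi(e,f)=J\int_0^\cdot\frac1J\Big(\frac{df}{a_-}-de\Big).$$

## 4. Expansion theorems

For continuous semimartingales, $L=o_s(\delta)$ means that $(L^*+\langle L\rangle_T^{1/2})/\delta\to0$ in probability. This controls the martingale part. An expansion of log-wealth in this sense therefore also expands the strategy.

### 4.1. A uniform expansion

**Theorem 4.1.** *There are $\delta_0>0$ and a function $\omega$ with $\omega(0+)=0$, depending only on $U,x,p,C_0$ and the reference market, with the following property. Let $R'$ be any market, let $D=(h,e,f,g)$ with $e,f,g$ as in (3), and suppose that*
$$|h|+\|e_T\|_p+\|f_T\|_p+\|g^*\|_p\le\delta\le\delta_0 .$$
*Then, with $u(x)$ the reference value,*
$$\Big|\frac{u(x+xh;R')-u(x)}{xy}-h-\widehat{\mathbb E}\langle\Lambda,f\rangle_T-q'(D)\Big|\le\delta^2\omega(\delta).$$
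*If $A\circ\exp$ is Lipschitz, one can take $\omega(\delta)=C\delta^{p-2}$. Along any family with $\delta\to0$, the optimal wealth $X'$ for $u(x+xh;R')$ satisfies*
$$\log(X'/X)=h+k'(D)-e+g+o_s(\delta).$$

### 4.2. The expansion along a line

Take $R^\star$ as the reference market and $R'=R^\varepsilon$. Write $d\langle W,\zeta\rangle=z\,d\kappa$ and $\widehat W=W-\int z\,d\kappa$. Then $\Lambda^\varepsilon=\alpha^\varepsilon\cdot\widehat W$ with $\alpha^\varepsilon=\theta^\varepsilon+\Pi^\varepsilon z$, and likewise for $R^\star$. Hence
$$e^\varepsilon=(\alpha^\star-\Pi^\varepsilon\alpha^\star)\cdot\widehat W,\qquad f^\varepsilon=(\alpha^\varepsilon-\Pi^\varepsilon\alpha^\star)\cdot\widehat W.\tag{6}$$
By Lemma 2.2, these integrands divided by $\varepsilon$ converge a.e. If both limits define martingales in $\mathcal H^p$, call these martingales $\dot e,\dot f$. Otherwise put $\dot e=\dot f=0$. Set
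$$D^{h,\varepsilon}=(h,\varepsilon\dot e,\varepsilon\dot f,\varepsilon\langle\Lambda,\dot f\rangle),\qquad \hat e=e^\varepsilon-\varepsilon\dot e,\qquad\hat f=f^\varepsilon-\varepsilon\dot f,$$
$$\delta=|h|+|\varepsilon|+\|e_T^\varepsilon\|_p+\|f^\varepsilon_T\|_p+\|(g^\varepsilon)^*\|_p .$$

**Theorem 4.2.** *Let $R,\widetilde R$ be continuous semimartingales satisfying Assumption 2.1. As $(h,\varepsilon)\to0$ with $\varepsilon\ne0$, we have $\delta\to0$ and*
$$\frac{u(x+xh;R^\varepsilon)-u(x;R^\star)}{xy}=h+\widehat{\mathbb E}\langle\Lambda,f^\varepsilon\rangle_T+q(D^{h,\varepsilon})+\mathcal L(\hat e,\hat f)+o(\delta^2).\tag{7}$$
*The optimal wealth $X^{h,\varepsilon}$ satisfies*
$$\log\frac{X^{h,\varepsilon}}X=h+k(D^{h,\varepsilon})-\varepsilon\dot e+\varepsilon\langle\Lambda,\dot f\rangle+\Xi(\hat e,\hat f)+o_s(\delta).\tag{8}$$
*In particular, $u(x;R^\varepsilon)\to u(x;R^\star)\ge u(x;R)$.*

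*Remark 4.3.* No optimization in the perturbed market appears on the right of (7) or (8). The term $q(D^{h,\varepsilon})$ is a quadratic form in $(h,\varepsilon)$, of the kind found in [MS24]. The terms $\mathcal L$ and $\Xi$ are negligible when $e^\varepsilon/\varepsilon$ and $f^\varepsilon/\varepsilon$ converge in $\mathcal H^p$.

The remainder is measured in $L^p$, so (7) is informative when the $L^2$ and $L^p$ sizes of the data are comparable. The proof of Theorem 6.3 does not need this comparability.

## 5. Proofs of the expansion theorems

Constants $C$ never depend on $R'$, $h$ or $\varepsilon$.

### 5.1. Preliminary results

We use the energy inequality [DM82, Chapter VI]. Let $\Gamma$ be continuous, adapted and increasing, with $\Gamma_0=0$ and $\widehat{\mathbb E}[\Gamma_T-\Gamma_\tau|\mathcal F_\tau]\le\beta$ for all stopping times $\tau\le T$. Then, for adapted increasing càdlàg $\varphi\ge0$ and integers $i\ge1$,
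$$\widehat{\mathbb E}\int_0^T\varphi\,d\Gamma\le\beta\,\widehat{\mathbb E}\varphi_T,\qquad \widehat{\mathbb E}\Gamma_T^i\le i\beta\,\widehat{\mathbb E}\Gamma_T^{i-1}.\tag{9}$$
The next lemma is in the spirit of [KW16].

**Lemma 5.1.** *For every market $R'$ and stopping time $\tau\le T$,*
$$\mathbb E[U(X_T)-U(X_\tau/6)\,|\,\mathcal F_\tau]\le CX_\tau Y_\tau,\qquad \mathbb E\Big[V\Big(\frac{Y_\tau H_T'}{6H'_\tau}\Big)-V(Y_T)\,\Big|\,\mathcal F_\tau\Big]\le CX_\tau Y_\tau .$$
*Moreover, $\langle\zeta\rangle_T$ has all moments under $\widehat{\mathbb P}$.*

*Proof.* Write $\mathbb E_\tau=\mathbb E[\,\cdot\,|\mathcal F_\tau]$, $\xi=X_T/X_\tau$ and $\eta=Y_T/Y_\tau$. Since $\mathbb E_\tau[\xi H_T/H_\tau]\le1$, Hölder's inequality bounds $\mathbb E_\tau[\xi^r]$ for each $r\in(0,1)$. So $\xi\le C$ with conditional probability at least $1/2$. Since $Y_\tau\ge\mathbb E_\tau[U'(X_T)]$, (2) gives
$$U'(X_\tau)\le CY_\tau,\qquad I(Y_\tau)\le CX_\tau.\tag{10}$$

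Apply $U(X_T)\le V(w)+wX_T$ with $w=U'(X_\tau)H_T/H_\tau$. By (2),
$$\mathbb E_\tau[U(X_T)]\le U(X_\tau)+CX_\tau U'(X_\tau).$$
Also $U(X_\tau)-U(X_\tau/6)\le6^{c_2}X_\tau U'(X_\tau)$. With (10), this proves the first inequality. The second follows from (2), (10) and Jensen's inequality $\mathbb E_\tau[V(Y_T)]\ge V(Y_\tau)$.

By (10), $\eta\le CU'(X_T)/U'(X_\tau)$. Considering $\xi\ge1$ and $\xi<1$ separately, we get
$$Z_T/Z_\tau=\xi\eta\le C(\xi^{1-c_1}+\eta^{1-1/c_2}).$$
Hence $\mathbb E_\tau[(Z_T/Z_\tau)^{1+\gamma}]\le C$ for some $\gamma>0$. By Jensen's inequality, $\widehat{\mathbb E}[\log(Z_\sigma/Z_\tau)|\mathcal F_\tau]\le C$ for all stopping times $\sigma\in[\tau,T]$.

Write the positive $\widehat{\mathbb P}$-martingale $1/Z$ as $\mathcal E(L)$. Then $\log Z+L-\frac12\langle\zeta\rangle$ is nondecreasing. Localization bounds $\widehat{\mathbb E}[\langle\zeta\rangle_T-\langle\zeta\rangle_\tau|\mathcal F_\tau]$, and (9) applies. ∎

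**Lemma 5.2.** *For $r\in\{2,p\}$, we have $\|k'(D)_T\|_r\le C\|D\|_r$. If $P^\varepsilon\to P$ strongly on $L^2$, then $k^\varepsilon(D)\to k(D)$ in $\mathcal H^2$ for each fixed $D$.*

*Proof.* Identify martingales with their terminal values. Put $\bar c=(c_1+c_2)/2$ and $\varphi=f_T+g_T-A_T(h-e_T+g_T)$. Then (5) reads
$$k=P'\big((1-A_T/\bar c)k+\varphi/\bar c\big).$$
For a martingale $L$, the process $[L]-[P'L]$ is nonnegative and nondecreasing, because $P'L$ is continuous and orthogonal to $Q'L$. The Burkholder–Wang inequality for such pairs [Wan95] gives $\|P'L\|_r\le(r-1)\|L\|_r$ for $r\geq2$.

Since $|1-A_T/\bar c|\le(c_2-c_1)/(c_1+c_2)$, condition (1) makes the equation a contraction in $L^2$ and in $L^p$, uniformly in $R'$. Both assertions follow from the Neumann series. ∎

In particular, the quadratic forms $q'$ are bounded for $\|\cdot\|_2$, uniformly in $R'$.

*Proof of Lemma 3.1.* The positivity of $J$ is analogous to the main result of [DS96]. Optimality gives $K-K_0\in\mathcal N$, so $[J,K]=0$ and
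$$J_tK_t=\widehat{\mathbb E}[A_TJ_T^2|\mathcal F_t]=\widehat{\mathbb E}[K_T^2/A_T|\mathcal F_t]\ge\max(c_1J_t^2,K_t^2/c_2).$$
Up to $\sigma_i=\inf\{t:J_t\le1/i\}\wedge T$, we therefore have $c_1\le a\le c_2$ and
$$da=J^{-1}dK-a_-dj+a\,d\langle j\rangle.\tag{11}$$
There $a$ is a bounded submartingale with continuous martingale part $a_-\cdot\Psi$. Itô's formula for $a^2$ gives
$$\widehat{\mathbb E}[\langle\Psi\rangle_{\sigma_i}-\langle\Psi\rangle_{\sigma_i\wedge\tau}|\mathcal F_\tau]\le c_2^2/c_1^2 .$$
Since $\langle j\rangle\le\langle\Psi\rangle$, the sequence $\log J_{\sigma_i}$ has a finite limit. Hence $J>0$, and (9) gives the moments. Finally, $P\Psi=-j$ because $K-K_0\in\mathcal N$. ∎

### 5.2. Second-order bounds for the primal and dual problems

We work in the setting of Theorem 4.1. Let $M=k'(D)-f\in\mathcal M'$ and $m=h+M_T$, so that $\rho_T+m=\xi_T+g_T$. By (5) and $e\in\mathcal N'$,
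$$n:=\rho_T-A_T(\rho_T+m)=c+N_T\quad\text{for some }c\in\mathbb R,\ N\in\mathcal N'.$$
Lemma 5.2 and Doob's inequality give $\|\rho^*\|_p+\|m\|_p+\|n\|_p\le C\delta$. Choose $\delta_0\le1$ so that $|h|,|c|\le1/4$.

Define
$$\mathcal T_1(r,m)=r+m+\tfrac12r^2+rm-\tfrac12A_T(r+m)^2,$$
$$\mathcal T_2(r,n)=-1+r-n-\tfrac12r^2+rn+\frac{(n-r)^2}{2A_T}.$$
For all real arguments,
$$\mathcal T_2(r,n)+(1+m)(1+n)-\mathcal T_1(r,m)=\frac{(n-r+A_T(r+m))^2}{2A_T}.\tag{12}$$
With $k=k'(D)$, we have $\widehat{\mathbb E}[\xi_T^2-m^2]=\widehat{\mathbb E}[2k_Tf_T-f_T^2+e_T^2]$. Together with (3), this gives
$$\widehat{\mathbb E}\,\mathcal T_1(\rho_T,m)=h+\widehat{\mathbb E}\langle\Lambda,f\rangle_T+q'(D)=:\mathcal Q .$$

Let $\check M\in\mathcal M'$ and $\check N\in\mathcal N'$ be the truncations of Lemma A.1. Put $\check m=h+\check M_T$ and $\check n=c+\check N_T$. Take expectations in (12) for the pairs $(m,n)$, $(\check m,n)$ and $(m,\check n)$. The right side vanishes for the first pair and has expectation $O(\delta^p)$ for the others. Therefore
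$$\widehat{\mathbb E}\,\mathcal T_1(\rho_T,\check m)=\mathcal Q+O(\delta^p),\qquad \widehat{\mathbb E}\,\mathcal T_2(\rho_T,\check n)+(1+h)(1+c)=\mathcal Q+O(\delta^p).\tag{13}$$

Let $\tau=\inf\{t\le T:|\rho_t|\ge1\}$, with $\inf\emptyset=\infty$. Then
$$\widehat{\mathbb E}[1+(\rho^*)^2;\tau\le T]\le C\delta^p.\tag{14}$$
Put
$$\Phi_1(z)=\frac{U(X_Tz)-U(X_T)}{X_TY_T},\qquad\Phi_2(z)=\frac{V(Y_Tz)-U(X_T)}{X_TY_T}.$$

*The primal bound.* Let $\check X$ be $xG'(1+h+\check M)=X\exp(\rho)(1+h+\check M)$ stopped at $\tau$. It is a wealth process of $R'$, and $\check X_T\ge X_\tau/6$ on $\{\tau\le T\}$. By Lemma 5.1 and (14),
$$\frac{\mathbb E[U(\check X_T)]-u(x)}{xy}\ge\widehat{\mathbb E}\big[\Phi_1(\exp(\rho_T)(1+\check m));\tau=\infty\big]-C\delta^p.\tag{15}$$

*The dual bound.* Up to $\tau$, let
$$\check Y=Y\exp(-\rho)(1+c+\check N)=yZ(1+c+\check N)/G'.$$
After $\tau$, let $\check Y=\check Y_\tau H'/H'_\tau$. For every wealth process $\tilde X$ of $R'$, the product $(\tilde X/G')(1+c+\check N)$ is a nonnegative local martingale. Hence $\mathbb E[\tilde X_T\check Y_T]\le\tilde X_0\,y(1+c)$.

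On $\{\tau\le T\}$ we have $\check Y_\tau\ge Y_\tau/6$. Also $U(X_T)\ge V(Y_T)$. The conjugacy inequality, Lemma 5.1 and (14) now give
$$\frac{u(x+xh;R')-u(x)}{xy}\le\widehat{\mathbb E}\big[\Phi_2(\exp(-\rho_T)(1+\check n));\tau=\infty\big]+(1+h)(1+c)+C\delta^p.\tag{16}$$

### 5.3. Closing the duality gap

*Proof of Theorem 4.1.* At $z=1$, the value and first two derivatives are $(0,1,-A_T)$ for $\Phi_1$ and $(-1,-1,1/A_T)$ for $\Phi_2$. Let
$$\varpi(t)=1\wedge\Big(t+\sup_{|l|\le2t/c_1}|A(X_T\exp l)-A_T|\Big),\qquad\chi=|\rho_T|+|\check m|+|\check n| .$$
On $\{\tau=\infty\}$, the arguments of $\Phi_1,\Phi_2$ in (15) and (16) lie in $[1/6,6]$. By Taylor's formula and (2), these two terms differ from $\mathcal T_1(\rho_T,\check m)$ and $\mathcal T_2(\rho_T,\check n)$ by at most $C\chi^2\varpi(\chi)$.

We have $\|\chi\|_p\le C\delta$. Hölder's inequality, with a split at $\chi=\sqrt\delta$, gives
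$$\widehat{\mathbb E}[\chi^2\varpi(\chi)]\le C\delta^2\big(\|\varpi(\sqrt\delta)\|_{p/(p-2)}+\delta^{(p-2)/2}\big).$$
The factor in parentheses tends to zero and does not depend on $R'$. Take a multiple of it as $\omega$. In the Lipschitz case $\varpi(t)\le Ct^{p-2}$, and the bound is $C\delta^p$. Now (13)–(16) prove the expansion. They also show that $\check X$ is optimal up to $C\delta^2\omega(\delta)$.

For the optimizer, write $X'=xG'(1+h+\check M+L)$. Then $L$ is a continuous local martingale with $L_0=0$ and $L\ge-2$. Since $(X'+\check X)/2$ is a wealth process,
$$\mathbb E\big[U\big(\tfrac12(X'_T+\check X_T)\big)-\tfrac12U(X_T')-\tfrac12U(\check X_T)\big]\le C\delta^2\omega(\delta).$$
The integrand is nonnegative and increases as $X'_T$ moves away from $\check X_T$. On $\{\tau=\infty\}$ it is therefore at least $X_TY_T(L_T^2\wedge1)/C$, by Assumption 2.3.

With (14), we get $\widehat{\mathbb E}[L_T^2\wedge1]=o(\delta^2)$, and so $\widehat{\mathbb E}L_T^-=o(\delta)$. The supermartingale inequality $t\,\widehat{\mathbb P}(L^*\ge t)\le2\widehat{\mathbb E}L_T^-$ gives $L^*/\delta\to0$ in probability. For continuous local martingales this implies $L=o_s(\delta)$.

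Since also $\check M-M=o_s(\delta)$, Itô's formula yields
$$\log(X'/X)=\rho+\log(1+h+\check M+L)=\rho+h+M+o_s(\delta),$$
which is the last assertion. ∎

### 5.4. Identification of the singular term

**Lemma 5.3.** *Let $R'$ be a market, let $e\in\mathcal N'$ be continuous, and let $f\in\mathcal M'$. Put $k=k'(0,e,f,0)$ and*
$$\xi=k-e,\qquad\eta_t=-\widehat{\mathbb E}[A_T\xi_T|\mathcal F_t],\qquad\chi_t=\sup_{s\le t}(|\xi_s|+|\eta_s|),\qquad\Theta=\langle P\Psi\rangle-\langle P'\Psi\rangle,$$
$$\mathcal R=\widehat{\mathbb E}\int_0^T\Big(\chi^2|d\Theta|+\chi\,|d\langle\Psi,e\rangle|+\chi\,|d\langle\Psi,f\rangle|\Big).$$
*Then, with $r_1=k+\xi\cdot P'\Psi-a_-^{-1}\cdot f$,*
$$|q'(0,e,f,0)-\mathcal L(e,f)|+\widehat{\mathbb E}\langle r_1\rangle_T\le C\mathcal R .$$

*Proof.* Assume $\mathcal R<\infty$, and write $q'=q'(0,e,f,0)$. By (5), $\eta=\eta_0+l-f$ with $l\in\mathcal N'$. Thus
$$\widehat{\mathbb E}[A_T\xi_T^2]=\widehat{\mathbb E}[\eta_T^2/A_T]=-\widehat{\mathbb E}[\xi_T\eta_T]=\widehat{\mathbb E}[k_Tf_T+l_Te_T].$$
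Consequently,
$$-2q'=\widehat{\mathbb E}[A_T\xi_T^2-2k_Tf_T],\qquad 2q'=\widehat{\mathbb E}[\eta_T^2/A_T-2l_Te_T].\tag{17}$$

Let $\doteq$ denote equality up to a local martingale. By (11),
$$d(a\xi^2)\doteq a\big(d\langle\xi\rangle+2\xi\,d\langle\xi,\Psi\rangle+\xi^2d\langle P\Psi\rangle\big).$$
Itô's formula for $\eta^2J/K$ gives
$$d(\eta^2/a)\doteq a^{-1}\big(d\langle\eta^c\rangle-2\eta\,d\langle\eta^c,\Psi\rangle+\eta^2d\langle Q\Psi\rangle\big)+d\Upsilon,$$
where $\Upsilon$ is the sum of the jump corrections. This sum is nondecreasing, because $J$ is continuous and $\eta^2/K$ is convex in $(\eta,K)$.

Put $r_2=l^c-\eta_-\cdot Q'\Psi-a_-\cdot e$ and $\Gamma=\langle\Psi,f-a_-\cdot e\rangle$. Completing the squares, we obtain
$$d(a\xi^2)-2d\langle k,f\rangle\doteq a\,d\langle r_1\rangle+a\,d\langle e\rangle-\frac{d\langle f\rangle}a+2\xi\,d\Gamma+a\xi^2d\Theta,$$
$$d\Big(\frac{\eta^2}a\Big)-2d\langle l,e\rangle\doteq\frac{d\langle r_2\rangle}a+d\Upsilon-a\,d\langle e\rangle+\frac{d\langle f\rangle}a+\frac{2\eta}a\,d\Gamma-\frac{\eta^2}a\,d\Theta .$$
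Localize and take expectations. The terms with $r_1,r_2,\Upsilon$ converge monotonically. The others are dominated, since $\chi_T\in L^2$ and $\mathcal R<\infty$. Using $a_T=A_T$, $\xi_0=0$ and (17), we find
$$-2q'=\widehat{\mathbb E}\int_0^Ta\,d\langle r_1\rangle-2\mathcal L(e,f)+O(\mathcal R),\qquad2q'\ge2\mathcal L(e,f)-C\mathcal R .$$
These two relations prove the lemma. ∎

**Lemma 5.4.** *Let $L^i=\varphi^i\cdot\widehat W$, where $\varphi^i\to0$ a.e. and $\langle L^i\rangle_T$ is bounded in probability. Then $\mathrm{Var}\langle L^i,L\rangle\to0$ in probability for every local martingale $L$.*

*Proof.* Write $d\langle\widehat W,L\rangle=\psi\,d\kappa$, so that $\int_0^T|\psi|^2d\kappa\le\langle L^c\rangle_T$. For $r>0$,
$$\mathrm{Var}\langle L^i,L\rangle\le r\int_0^T|\psi|^2d\kappa+\langle L^i\rangle_T^{1/2}\Big(\int_0^T|\psi|^21_{\{|\varphi^i|>r|\psi|\}}d\kappa\Big)^{1/2}.$$
Let $i\to\infty$ and then $r\to0$. ∎

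*Proof of Theorem 4.2.* The integrands in (6) tend to zero and are bounded by $2(\bar\theta+|z|)$. By Lemma 5.1 and dominated convergence, $\delta\to0$. With $\psi$ as in the last proof, $P^\varepsilon L=(\Pi^\varepsilon\psi)\cdot\widehat W$. Hence $P^\varepsilon\to P$ strongly on $L^2$ and on $L^p$. Passing to the limit in (6) also gives $P\dot e=0$ and $P\dot f=\dot f$.

*Step 1: splitting the data.* The integrands of $\hat e/\delta$ and $\hat f/\delta$ tend to zero a.e. If the limits defining $\dot e,\dot f$ are in $\mathcal H^p$, this follows from $\delta\ge|\varepsilon|$. Otherwise Fatou's lemma gives $\delta/|\varepsilon|\to\infty$, while the integrands in (6) are pointwise $O(\varepsilon)$.

Put $\bar e=Q^\varepsilon\hat e$ and $\bar f=P^\varepsilon\hat f$. These differ from $\hat e,\hat f$ by $o(\varepsilon)$ in $\mathcal H^p$. All four martingales, divided by $\delta$, are bounded in $\mathcal H^p$ and satisfy the hypotheses of Lemma 5.4. By uniform integrability, they tend to zero weakly in $\mathcal H^2$.

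By (3) and Lemma 5.4, $g^\varepsilon-\varepsilon\langle\Lambda,\dot f\rangle=o_s(\delta)$. Since $\|g_T^\varepsilon\|_p\le\delta$ and $\langle\Lambda,\dot f\rangle_T\in L^2$, its terminal value is $o(\delta)$ in $L^2$. Therefore
$$\big\|(h,e^\varepsilon,f^\varepsilon,g^\varepsilon)-D^{h,\varepsilon}-\bar D\big\|_2=o(\delta),\qquad\bar D=(0,\bar e,\bar f,0).$$

*Step 2: the two parts decouple.* Let $k^1=k^\varepsilon(D^{h,\varepsilon})$, and let $\xi^1,g^1$ be the corresponding terms in (4). By (5),
$$q^\varepsilon(D^{h,\varepsilon}+\bar D)-q^\varepsilon(D^{h,\varepsilon})-q^\varepsilon(\bar D)=\widehat{\mathbb E}\big[k_T^1\bar f_T+\big(A_T(\xi_T^1+g^1_T)-g^1_T\big)\bar e_T\big].$$
The data $D^{h,\varepsilon}/\delta$ stay bounded in a fixed space of dimension at most two. By Lemma 5.2, $k^1=k(D^{h,\varepsilon})+o(\delta)$ in $\mathcal H^2$, and so $q^\varepsilon(D^{h,\varepsilon})=q(D^{h,\varepsilon})+o(\delta^2)$. The weak convergence in Step 1 makes the right side above $o(\delta^2)$.

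*Step 3: the singular part.* Apply Lemma 5.3 to $\bar e,\bar f$. Lemma 5.2 gives $\|\chi_T\|_p\le C\delta$, so
$$\mathcal R\le C\delta^2\|\mathrm{Var}\,\Theta\|_{p/(p-2)}+C\delta\,\|\mathrm{Var}\langle\Psi,\bar e\rangle+\mathrm{Var}\langle\Psi,\bar f\rangle\|_2 .$$
The first norm tends to zero, by dominated convergence with the bound $\langle\Psi\rangle_T$. The variable in the second norm, divided by $\delta$, tends to zero in probability by Lemma 5.4. It is bounded in $L^r$ for $2<r<p$, by Lemma 3.1 and the Kunita–Watanabe inequality.

Hence $\mathcal R=o(\delta^2)$ and $q^\varepsilon(\bar D)=\mathcal L(\hat e,\hat f)+o(\delta^2)$. With Theorem 4.1, this proves (7).

*Step 4: the optimizer.* Let $\xi=k^\varepsilon(\bar D)-\bar e$. We have $r_1=o_s(\delta)$ and $\langle P^\varepsilon\Psi+j\rangle_T\to0$. Therefore $\xi=\xi\cdot j+L$, where $L$ is a continuous local martingale with
$$L=a_-^{-1}\cdot\hat f-\hat e+o_s(\delta).$$
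Solving this linear equation gives $\xi=J\int_0^\cdot J^{-1}(dL-d\langle L,j\rangle)$. By Lemma 5.4, $\xi=\Xi(\hat e,\hat f)+o_s(\delta)$. Now (8) follows from Theorem 4.1, the linearity of $k^\varepsilon$, and Steps 1 and 2. ∎

## 6. Markets whose volatility loses rank

Let $(W,B)$ be an $(n+d)$-dimensional $\mathbb P$-Brownian motion of the filtration, and let $\theta,\vartheta$ be bounded predictable processes. Consider
$$dR^\varepsilon=S\,(dW+\theta\,dt)+\varepsilon\,(dB+\vartheta\,dt),\tag{18}$$
where $S$ is a continuous adapted $d\times n$ matrix of rank $n$ a.e. Assumption 2.1 holds for a suitable $C_0$. Let $s$ be the smallest singular value of $S$.

The reference market is $R^0$. It has the same wealth processes as $W+\int\theta\,dt$, so $X,Y,a,J$ do not depend on $S$. Define $\alpha,b$ by
$$dW+\theta\,dt=d\widehat W+\alpha\,dt,\qquad dB+\vartheta\,dt=d\widehat B+b\,dt,$$
where $(\widehat W,\widehat B)$ is a $\widehat{\mathbb P}$-Brownian motion. Thus $\alpha$ is the volatility of $X$. We have $\Lambda=\alpha\cdot\widehat W$, $f^\varepsilon=P^\varepsilon(b\cdot\widehat B)$, and $j=\iota\cdot\widehat W$ for some $\iota$.

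Projecting onto the rows of $(S,\varepsilon\,\mathrm{Id})$ gives
$$\frac{d\langle e^\varepsilon\rangle}{dt}=\varepsilon^2\alpha^\top(S^\top S+\varepsilon^2)^{-1}\alpha,\qquad\frac{d\langle f^\varepsilon\rangle}{dt}=\varepsilon^2b^\top(SS^\top+\varepsilon^2)^{-1}b,\tag{19}$$
and $d\langle\Lambda,f^\varepsilon\rangle=\varepsilon\,b^\top(SS^\top+\varepsilon^2)^{-1}S\alpha\,dt$. So $\widehat{\mathbb E}\langle\Lambda,f^\varepsilon\rangle_T=\varepsilon\mathcal P(\varepsilon)$, where $\mathcal P$ is an even function that vanishes if $b=0$. The quantity $xy\mathcal P(\varepsilon)$ is a regularization of the derivative formula (27) of [MS24].

### 6.1. The kink

**Assumption 6.1.** We have $d=n$ and $\operatorname{rank}S_t\ge d-1$ for all $t$. The processes $\alpha,b$ are continuous, and $\alpha^*,b^*$ have all moments. For each $t$,
$$\ell_t^r=\frac1{2r}\int_0^t1_{\{s_u\le r\}}du$$
converges in probability as $r\downarrow0$ to $\ell_t$, where $\ell$ is a continuous process. Finally, $\sup_{r>0}\|\ell_T^r\|_i<\infty$ for every finite $i$.

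When $s_t=0$, let $v_t$ and $w_t$ be unit vectors spanning $\ker S_t$ and $\ker S_t^\top$.

**Theorem 6.2.** *Under Assumption 6.1, the following hold in the model (18) as $\varepsilon\to0$.*

*(1) The value satisfies*
$$u(x;R^\varepsilon)=u(x;R^0)+xy\big(\varepsilon\mathcal P(\varepsilon)+\mathcal K|\varepsilon|\big)+o(\varepsilon),\qquad \mathcal K=\frac\pi2\widehat{\mathbb E}\int_0^T\Big(\frac{(b^\top w)^2}a-a(\alpha^\top v)^2\Big)d\ell .$$
*In particular, it is not differentiable at $\varepsilon=0$ if $\mathcal K\ne0$.*

*(2) The variable $|\varepsilon|^{-1/2}\log(X_T^{0,\varepsilon}/X_T)$ converges stably in law to $J_T\sqrt\Sigma\,\mathsf N$. Here $\mathsf N$ is standard normal and independent of $\mathcal F$, and*
$$\Sigma=\pi\int_0^TJ^{-2}\big((\alpha^\top v)^2+(b^\top w)^2/a^2\big)d\ell .$$

*(3) The optimal proportions $\phi^\varepsilon$ satisfy $\langle(\phi^\varepsilon-\bar\phi^\varepsilon)\cdot R^\varepsilon\rangle_T/|\varepsilon|\to0$ in probability, where*
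$$\bar\phi^\varepsilon=(SS^\top+\varepsilon^2)^{-1}\Big(S\big(\alpha+\Xi(e^\varepsilon,f^\varepsilon)\,\iota\big)+\varepsilon b/a_-\Big).$$

*Proof.* Let $\varphi$ be càdlàg, with $\varphi^*$ having all moments. Since $\ell$ is continuous, $\int\varphi\,d\ell^r\to\int\varphi\,d\ell$ in probability, and hence in every $L^i$. By Fubini's theorem and dominated convergence,
$$\int_0^T\frac{|\varepsilon|\varphi\,dt}{s^2+\varepsilon^2}=\int_0^\infty\Big(\int_0^T\varphi\,d\ell^{|\varepsilon|r}\Big)\frac{4r^2dr}{(1+r^2)^2}\longrightarrow\pi\int_0^T\varphi\,d\ell\tag{20}$$
in every $L^i$.

On each path, the other singular values of $S$ are bounded away from zero. Their contribution to (19) is $O(\varepsilon^2)$. The spectral projections belonging to $s$ are continuous near $\{s=0\}$, and a continuous cutoff extends them to all times. Thus (20) gives
$$\frac1{|\varepsilon|}\int_0^T\varphi\,d\langle e^\varepsilon\rangle\to\pi\int_0^T\varphi\,(\alpha^\top v)^2d\ell,\qquad\frac1{|\varepsilon|}\int_0^T\varphi\,d\langle f^\varepsilon\rangle\to\pi\int_0^T\varphi\,(b^\top w)^2d\ell\tag{21}$$
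in probability. By truncation, this holds for every càdlàg $\varphi$. By (19) and (20), $(\langle e^\varepsilon\rangle_T+\langle f^\varepsilon\rangle_T)/|\varepsilon|$ is bounded in every $L^i$.

Next, $\|(SS^\top+\varepsilon^2)^{-1}S\|\le1/(s\vee|\varepsilon|)$, and
$$\int_0^T\frac{dt}{s\vee|\varepsilon|}\le T+\int_{|\varepsilon|}^1\frac{2\ell_T^r}r\,dr .$$
Hence $\|(g^\varepsilon)^*\|_p=O(|\varepsilon|\log(1/|\varepsilon|))$, and $\delta=O(|\varepsilon|^{1/2})$ for $h=0$.

By Lemma 2.2, Theorem 4.2 applies with $R^0$ in place of $R^\star$. The terms containing $\dot e,\dot f$ contribute $o(\varepsilon)$ to (7) and $o_s(|\varepsilon|^{1/2})$ to (8). So (21) proves assertion (1). Moreover,
$$\log(X^{0,\varepsilon}/X)=\Xi(e^\varepsilon,f^\varepsilon)+o_s(|\varepsilon|^{1/2}).\tag{22}$$

For assertion (2), we use the standard argument for stable convergence (cf. [JS03, Section IX.7]). The local martingales $L^\varepsilon=|\varepsilon|^{-1/2}\Xi(e^\varepsilon,f^\varepsilon)/J$ satisfy $\langle L^\varepsilon\rangle_T\to\Sigma$ by (21), since $e^\varepsilon$ and $f^\varepsilon$ are orthogonal. Their integrands tend to zero a.e.

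Let $L^{\varepsilon,c}$ be $L^\varepsilon$ stopped when its bracket reaches $c$. For a bounded martingale $N$ and real $t$, the exponential $\mathcal E=\mathcal E(\mathrm itL^{\varepsilon,c})$ is bounded, and Lemma 5.4 gives
$$\widehat{\mathbb E}[N_T\mathcal E_T]=\widehat{\mathbb E}N_T+\mathrm it\,\widehat{\mathbb E}\int_0^T\mathcal E\,d\langle L^{\varepsilon,c},N\rangle\to\widehat{\mathbb E}N_T .$$
Take $N_T=\psi\exp(-t^2(\Sigma\wedge c)/2)$ with $\psi$ bounded, and then let $c\to\infty$. We obtain
$$\widehat{\mathbb E}[\psi\exp(\mathrm itL_T^\varepsilon)]\to\widehat{\mathbb E}[\psi\exp(-t^2\Sigma/2)].$$
With (22), this proves assertion (2).

Finally, by (22), the martingale part of $\log X^{0,\varepsilon}$ is
$$\Lambda-e^\varepsilon+a_-^{-1}\cdot f^\varepsilon+\Xi\cdot j+o_s(|\varepsilon|^{1/2}).$$
Since $\langle Q^\varepsilon j\rangle_T\to0$, we may replace $j$ by $P^\varepsilon j$. The main term becomes $P^\varepsilon\big((\alpha+\Xi\iota)\cdot\widehat W+(b/a_-)\cdot\widehat B\big)$. This is the martingale part of $\bar\phi^\varepsilon\cdot R^\varepsilon$, which proves assertion (3). ∎

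### 6.2. The effect of redundant assets

Let $F$ solve $dF=\mu(F)dt+\gamma(F)dW$ in $\mathbb R^m$. In (18), take $S_t=S(F_t)$, $\theta_t=\theta(F_t)$ and $\vartheta=0$. The market $R^0$ is then complete for the filtration of $W$.

**Theorem 6.3.** *Let $\mu,\gamma,\theta\in C_b^\infty$, with $\gamma\gamma^\top$ uniformly positive definite. Let $U\in C^3$, with $zA'(z)$ bounded. Let $S(\cdot)$ be continuous, and let $s(\cdot)$ be positive Lebesgue-a.e. and bounded away from zero outside a compact set. Then*
$$u(x;R^0)-u(x;R^\varepsilon)=(1+o(1))\,\frac{xy}2\,\widehat{\mathbb E}\int_0^Ta\,\varepsilon^2\alpha^\top(S^\top S+\varepsilon^2)^{-1}\alpha\,dt.\tag{23}$$
*Suppose in addition that $S$ is smooth, $s(F_0)>0$, and*

*(i) zero is a regular value of $(z,v)\mapsto S(z)v$ on $\mathbb R^m\times\mathbb S^{n-1}$;*

*(ii) for some $z_*$, the kernel of $S(z_*)$ is a line not orthogonal to $\theta(z_*)$.*

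*Then, for small $\varepsilon\neq0$, the loss (23) lies between two positive multiples of*
$$|\varepsilon|\ \text{ if }d=n,\qquad\varepsilon^2\log(1/|\varepsilon|)\ \text{ if }d=n+1,\qquad\varepsilon^2\ \text{ if }d\ge n+2 .$$

Condition (i) is generic. By the parametric form of Sard's theorem, it holds for $S+E$ for almost every constant matrix $E$.

*Proof. Step 1: the reference market.* By completeness, $Y=y\mathcal E(-\theta\cdot W)$. So $b=0$, $f^\varepsilon=0$ and $g^\varepsilon=-\langle e^\varepsilon\rangle/2$. The martingale $\widehat{\mathbb E}[1/A_T|\mathcal F_t]$ is an integral of $\widehat W$. Normalized to start at $1$, it satisfies the optimality condition for $J$. Hence $K$ is constant, $\Psi=-j$, and $1/a_t=\widehat{\mathbb E}[1/A_T|\mathcal F_t]$.

The Malliavin derivative of $\log Y_T$ is $-\theta_t-O_t$, where
$$O_t=\int_t^T(\mathcal D_t\theta_u)^\top(dW_u+\theta_udu),\qquad\mathbb E[|O_t|^2|\mathcal F_t]\le C(T-t).$$
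Let $\varphi>0$ be $C^1$ with $|\varphi'|\le C\varphi$. Then $\varphi(\log Y_T)/\varphi(\log Y_t)$ and its reciprocal have bounded conditional moments. By the Clark–Ocone formula, the stochastic logarithm of $\mathbb E[\varphi(\log Y_T)|\mathcal F_t]$ has integrand
$$-\theta_t\frac{\mathbb E[\varphi'(\log Y_T)|\mathcal F_t]}{\mathbb E[\varphi(\log Y_T)|\mathcal F_t]}+O(\sqrt{T-t}),$$
with a deterministic constant.

Apply this with $\varphi(\log w)=wI(w)$ and with $\varphi(\log w)=wI(w)/A(I(w))$. The first martingale is $XY$, whose volatility is $\alpha-\theta$. The ratio of the second to the first is a multiple of $J$. We conclude that $\iota$ is bounded and
$$\alpha_t=\theta_t/a_t+O(\sqrt{T-t}).\tag{24}$$

*Step 2: proof of (23).* Under $\widehat{\mathbb P}$, the factor $F$ is a nondegenerate Itô process with bounded coefficients. Krylov's estimate [Kry80, Chapter 2] states that
$$\widehat{\mathbb E}\Big[\int_\tau^T|\psi(F_t)|dt\,\Big|\,\mathcal F_\tau\Big]\le C\|\psi\|_{L^{m+1}(\mathbb R^m)}.$$
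The function $\varepsilon^2/(s^2+\varepsilon^2)$ tends to zero in $L^{m+1}$ on a compact set, and uniformly outside it.

Here $\Theta=\langle Q^\varepsilon j\rangle$. By (19) and Step 1, both $\Theta$ and $\langle e^\varepsilon\rangle$ have densities at most $C\varepsilon^2/(s^2+\varepsilon^2)$. They therefore satisfy (9) with a constant $\beta=\beta_\varepsilon\to0$.

Put $\Delta=\widehat{\mathbb E}\langle e^\varepsilon\rangle_T$. By (9), $\widehat{\mathbb E}\langle e^\varepsilon\rangle_T^2\le2\beta\Delta$. Interpolation gives
$$\widehat{\mathbb E}\langle e^\varepsilon\rangle_T^{p/2}\le(2\beta)^{p/2-1}\Delta=o(\Delta).$$
As $\langle e^\varepsilon\rangle_T$ is bounded, Theorem 4.1 applies with $\delta^p=o(\Delta)$, and its remainder is $o(\Delta)$. Also $\|g_T^\varepsilon\|_2^2=o(\Delta)$, so $g^\varepsilon$ can be dropped from $q^\varepsilon$.

In Lemma 5.3, we have $\widehat{\mathbb E}\chi_T^2\le C\Delta$ and $\langle\Psi,e^\varepsilon\rangle=-\langle Q^\varepsilon j,e^\varepsilon\rangle$. The Kunita–Watanabe inequality and (9) give $\mathcal R\le C(\beta+\sqrt\beta)\Delta$. This proves (23).

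*Step 3: the orders.* Put $\nu=d-n+1$. By [Gyö86], the $\widehat{\mathbb P}$-marginals of $F$ are those of a diffusion with the same diffusion matrix and a bounded measurable drift. Their densities therefore have two-sided Gaussian bounds [Aro67]. In particular, the expected occupation density is bounded near $\{s=0\}$, since this compact set does not contain $F_0$.

Let $v(z)$ be a unit vector with $|S(z)v(z)|=s(z)$. By (ii) and (24), $|\alpha_t^\top v(F_t)|$ is bounded below when $t$ is near $T$ and $F_t$ lies in a small neighbourhood $\mathcal O$ of $z_*$. So, for small fixed $r_0$,
$$\frac1C\int_{\mathcal O}\frac{\varepsilon^2dz}{s^2+\varepsilon^2}\le\Delta\le C\varepsilon^2+C\int_{\{s\le r_0\}}\frac{\varepsilon^2dz}{s^2+\varepsilon^2}.\tag{25}$$

By (i) and compactness, the set $\{(z,v):|S(z)v|\le2r\}$ has measure $O(r^d)$ as $r\downarrow0$. If $s(z)\le r$, its section over $z$ contains a spherical cap of measure at least $r^{n-1}/C$. Hence $\mathrm{Leb}\{s\le r\}\le Cr^\nu$.

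The set $\{(z,v):S(z)v=0\}$ is a manifold of dimension $m-\nu$. Its projection to $z$ is an immersion near the points above $z_*$, because $\ker S(z_*)$ is a line. So $s$ vanishes on a submanifold of $\mathcal O$ of codimension $\nu$. Since $s$ is locally Lipschitz, $\mathrm{Leb}(\mathcal O\cap\{s\le r\})\ge r^\nu/C$ for small $r$.

Both sides of (25) are therefore comparable to $\int_0^1\varepsilon^2r^{\nu+1}(r^2+\varepsilon^2)^{-2}dr$. This integral has the stated orders for $\nu=1$, $\nu=2$ and $\nu\ge3$. ∎

## 7. Examples

### 7.1. Stochastic volatility with a general utility function

In (18), let $d=n=1$ and let $\theta,\vartheta$ be constants. Let $S$ be an Ornstein–Uhlenbeck process with unit diffusion coefficient, driven by any Brownian motion of the filtration. Then $b=\vartheta$. The computation leading to (24) has $O_t=0$ and needs only Assumption 2.3. It gives $\alpha=\theta/a$, which is bounded and continuous.

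By the occupation time formula and Tanaka's formula, Assumption 6.1 holds with $\ell$ the local time of $S$ at zero. Hence
$$u(x;R^\varepsilon)+u(x;R^{-\varepsilon})-2u(x;R^0)=\pi xy\,(\vartheta^2-\theta^2)\,|\varepsilon|\;\widehat{\mathbb E}\int_0^T\frac{d\ell}a+o(\varepsilon).$$
For every utility function satisfying Assumption 2.3, the value has a kink unless $|\vartheta|=|\theta|$. Both signs occur.

### 7.2. Other orders, and a larger limit market

In Theorem 6.3, take $m=n=d=1$, $F=1+W$, a constant $\theta\ne0$, and $S(z)=|z|^{1/r}\wedge1$ with $0<r<2$. By (23) and the Gaussian bounds, the loss is of order $|\varepsilon|^r$. So every exponent in $(0,2)$ occurs.

Next take $R=(W,W)$ and $\widetilde R_t=(0,B_t+t)$, with $W,B$ one-dimensional. The limit market trades $B_t+t$, so $u(x;R^\star)>U(x)=u(x;R)$.

### 7.3. Unbounded jumps

Let $E\subset[-1,1]$ be closed. Define a random polynomial $\psi(t)=\psi_0+2\psi_1t+\psi_2t^2$ as follows. It equals $1$ with probability $1/2$ and $-1$ with probability $1/4$. The remaining mass charges every polynomial $i(t-r)(t-r')$, where $i\in\mathbb N$ and $r\le r'$ are rationals with $(r,r')\cap E=\emptyset$. Choose the masses so that the coefficients have all moments.

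Let the filtration be trivial before $T$. Let $R$ and $\widetilde R$ move only at $T$, by $(\psi_0,\psi_1)$ and $(\psi_1,\psi_2)$ respectively.

When $\psi=i(t-r)^2$, a portfolio $(\phi_1,\phi_2)$ in $R^\varepsilon$ gains $i(r-\varepsilon)(\phi_1r-\phi_2)$. Nonnegativity of wealth for all $i$ and $r$ forces $\phi_2=\varepsilon\phi_1$ and $\phi_1\ge0$. The gain is then $\phi_1\psi(\varepsilon)$. In particular, there is no arbitrage.

If $\varepsilon\notin E$, then $\psi(\varepsilon)$ is unbounded below. So $\phi_1=0$ and $u(x;R^\varepsilon)=U(x)$. If $\varepsilon\in E$, then all the quadratic polynomials above are nonnegative at $\varepsilon$, and
$$u(x;R^\varepsilon)\ge\sup_{0<\phi<x}\big(\tfrac12U(x+\phi)+\tfrac14U(x-\phi)+\tfrac14U(x)\big)>U(x).$$
For $E=\{0,1,\frac12,\frac13,\dots\}$, the value has no limit as $\varepsilon\downarrow0$.

## Appendix: truncation in $\mathcal M'$ and $\mathcal N'$

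**Lemma A.1.** *Let $L$ belong to $\mathcal M'$ or $\mathcal N'$, with $L_T\in L^p$. There is $\check L$ in the same space such that*
$$|\check L|\le\tfrac14,\qquad\|\check L_T\|_p\le C\|L_T\|_p,\qquad\|L_T-\check L_T\|_2^2\le C\|L_T\|_p^p,$$
*where $C$ depends only on $p$.*

*Proof.* Let $\sigma$ be the first time that $|L|\ge1/20$. Put $\Gamma=\Delta L_\sigma1_{[\sigma,T]}$, let $\widetilde\Gamma$ be its compensator, and set $L^1=L^\sigma-\Gamma+\widetilde\Gamma$.

The martingale $\Gamma-\widetilde\Gamma$ has finite variation, so it lies in $\mathcal N'$. It vanishes if $L\in\mathcal M'$. Thus $L^1$ lies in the same space as $L$.

The compensator inequality $\|\mathrm{Var}\,\widetilde\Gamma\|_r\le r\|\mathrm{Var}\,\Gamma\|_r$ [DM82, Chapter VI] gives
$$\|L_T-L^1_T\|_r\le C\|L^*1_{\{L^*\ge1/20\}}\|_r,\qquad r\in\{2,p\}.$$
The process $L^1$ is the martingale part of $L^\sigma-\Gamma$, which is bounded by $1/20$. Its jumps are therefore at most $1/5$ [JS03, Lemma I.4.24].

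Let $\check L$ be $L^1$ stopped when $|L^1|$ first reaches or exceeds $1/20$. Then $|\check L|\le1/4$ and
$$|L_T^1-\check L_T|\le2(L^1)^*1_{\{(L^1)^*\ge1/20\}}.$$
The claims follow from Doob's inequality and $t^21_{\{t\ge1/20\}}\le Ct^p$. ∎
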